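# A Square-Root Law for Holding a Random Target State with Few Bounded Controls and Random Energy Levels

Claude

*Autonomous unpublished manuscript*

**Abstract**

The implicit Lyapunov method of Cong, Meng and Liu is intended to make a closed quantum system converge to an arbitrary target state. We determine how well a typical target can be held by any method. In our model the $N$ energy levels are independent and uniform in $[0,1]$, the target is Haar random, the $r$ control Hamiltonians are arbitrary but fixed in advance, and the control term has norm at most $A$, where $A$ is a positive integer and $rA\le N$. For a pure target, the following hold with high probability and up to powers of $\log N$. If the state or the control converges, the long-run fidelity is at most $r/N$. If the control is updated at intervals $1/A$, it is at most $\sqrt{rA/N}$. We construct control Hamiltonians and control laws that attain the second bound when $r\ge3$ and $rA\le N/\log^6N$. For fixed $r\ge3$ and $A$, the optimum over all such control Hamiltonians and all measurable controls is $N^{-1/2+o(1)}$. We also prove upper bounds for mixed targets. The main tool is a high-moment Wegner estimate valid under arbitrary time-dependent driving.

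## 1. Introduction

A controllable quantum system can be brought to any state of its unitary orbit at one instant. Lyapunov control aims at more: the state should approach the target and stay there. The known results concern two kinds of target.

I) The target commutes with the internal Hamiltonian $H_0$. Convergence results assume that $H_0$ is strongly regular and that the control Hamiltonians connect all levels (Kuang & Cong, 2008; Wang & Schirmer, 2010). Implicit Lyapunov functions weaken these assumptions, for the Schrödinger equation (Beauchard *et al*., 2007) and for the Liouville equation (Cong, Meng & Liu, 2012).

II) The target does not commute with $H_0$. Cong, Meng and Liu (2012) assert convergence to any such target after a change of basis. However, a limit of a trajectory with bounded control must be stationary for some constant control, and a change of basis does not affect this. The target in their own example is not stationary (Section 5). Restrictive conditions for stabilizing a state are also discussed by Zhang, Xi and Tarn (2014). Cong, Meng and Kuang (2013) add constant fields to make the target stationary, and state that this is usually possible if there are enough control Hamiltonians.

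These works leave open how close to a typical target the state can be kept with a given number of controls. They also leave open whether a control that oscillates forever can do better than one that converges. Stationarity says nothing about such controls.

The quantitative limits known to us address other problems. Khodjasteh, Erdélyi and Viola (2011) and Kobayashi and Yamamoto (2019) bound state preservation in the presence of an environment. Andrzejewski *et al*. (2026) study which states time-independent controls can reach. Lloyd and Montangero (2014) bound the time needed to reach a state by counting the information in the control. We use a count of this kind, but alone it is not enough here, because the preparation time is unlimited and the controller knows the Hamiltonian exactly.

We answer both questions for systems with random energy levels, in the model of Section 2. For a random pure target and fixed $r\ge3$ and $A$, the best long-run fidelity is $N^{-1+o(1)}$ for convergent designs and $N^{-1/2+o(1)}$ for arbitrary ones. The upper bounds hold for every choice of control Hamiltonians made in advance, and they are attained by particular choices. A fidelity bounded away from zero with bounded fields requires $r\ge N/\mathrm{polylog}\,N$.

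Section 2 states the model. Section 3 constructs the control laws. Section 4 proves the upper bounds. Section 5 gives three examples, and Section 6 concludes.

## 2. Description of Problem

Consider the system

$$i\dot\rho(t)=[H_0+V(t),\rho(t)],\qquad V(t)=\sum_{a=1}^r u_a(t)H_a \tag{1}$$

on $\mathbb C^N$, with standard basis $e_1,\dots,e_N$, under the following assumptions.

i) $H_1,\dots,H_r$ are deterministic Hermitian matrices.

ii) $H_0=\mathrm{diag}(\lambda_1,\dots,\lambda_N)$, where the $\lambda_j$ are independent and uniform in $[0,1]$.

iii) The target is $\rho_f=W\,\mathrm{diag}(p_1,\dots,p_N)W^*$. The eigenvalues $p_1\ge\dots\ge p_N$ are fixed, and $W$ is a Haar unitary independent of $\lambda$.

Let $A$ be a positive integer with $rA\le N$. A control is *admissible* if it is measurable and $\|V(t)\|\le A$ in operator norm. It is *sampled* if it is constant on each interval $[n/A,(n+1)/A)$. The control may depend in any way on $\lambda$, the target and the initial state. In particular, controls generated by feedback are included.

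Fix $1\le k\le N$, and let $\Pi$ project onto the first $k$ columns of $W$. Define

$$F(t)=\mathrm{tr}(\Pi\rho(t)),\qquad \bar F=\limsup_{t\to\infty}\frac1t\int_0^tF(t')\,dt'. \tag{2}$$

For a pure target and $k=1$, $F$ is the fidelity, or transition probability. For any target,

$$\tfrac12\|\rho(t)-\rho_f\|_1\ge p_1+\dots+p_k-F(t). \tag{3}$$

The objective is to make $\bar F$ as large as possible.

The letters $c,C$ denote positive constants that may change from line to line. They are absolute, except that in Theorem 2 and its consequences they may depend on $\delta$. We take $N$ large in terms of these constants.

## 3. Design of control laws

A superposition of $s$ levels with neighbouring energies dephases in a time of order $N/s$. We couple each of these levels to its own auxiliary level and correct its phase by a small loop on the Bloch sphere. The $r$ fields, each of bandwidth about $A$, resolve the $s$ transitions in a time of order $s/(rA)$. The two times agree when $s\approx\sqrt{rAN}$.

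Addressing two-level systems by their frequencies is standard in ensemble control (see Li & Khaneja, 2006). What we need is a bound on the cross-talk that loses only logarithms as the number of frequencies grows.

For $\zeta\in\mathbb C$ put $X(\zeta)=\begin{pmatrix}0&-\bar\zeta\\ \zeta&0\end{pmatrix}$. A two-level system with transition frequency $\omega$, driven by $u(t)\sigma_x$, has the interaction-picture propagator

$$\dot Y_\omega=X(-iu(t)e^{i\omega t})\,Y_\omega,\qquad Y_\omega(0)=I. \tag{4}$$

**Lemma 1:** Let $M$ be a positive integer with $AM\le N$, and let $\Omega\subset[1/4,A]$ be $1/(8M)$-separated. Put $h=1/A$, and choose $\tau\in[M\log^4N,\,2M\log^4N)$ so that $\tau/h$ is a power of two. For any complex numbers $\zeta_\omega$ with $|\zeta_\omega|\le1$, there is a real sampled $u$ on $[0,\tau]$ with $|u|\le CA/\log^4N$ and

$$\|Y_\omega(t)-e^{X(\zeta_\omega t/\tau)}\|\le C/\sqrt{\log N}\qquad(\omega\in\Omega,\ 0\le t\le\tau).$$

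**Proof:** Let $\kappa_\omega=h^{-1}\int_0^he^{i\omega t}dt$. Since $\omega h\le1$, we have $0.9\le|\kappa_\omega|\le1$. On $[nh,(n+1)h)$ set

$$u=\frac2\tau\,\mathrm{Re}\sum_{\omega\in\Omega}i\zeta_\omega\kappa_\omega^{-1}e^{-i\omega nh}.$$

As $|\Omega|\le9AM$, we get $|u|\le CAM/\tau$, which is the amplitude bound.

Fix $\omega$. Write $z(t)=-iu(t)e^{i\omega t}$ and $z(J)=\int_Jz$. If $J=[t,t+d]$ is a union of sampling intervals, summing geometric series gives

$$z(J)=\sum_{\Delta\in\omega\pm\Omega}c_\Delta e^{i\Delta t},\qquad c_0=\frac{\zeta_\omega d}\tau,\qquad |c_\Delta|\le\frac C\tau\min\Big(d,\frac1{|\Delta|}\Big). \tag{5}$$

Here the $c_\Delta$ do not depend on $t$, and we used $|\Delta|h\le2<\pi$. The set $\omega\pm\Omega$ is $1/(8M)$-separated, contains $0$, and has at most $18N$ points. An incomplete sampling interval contributes at most $CM/\tau$. Hence every interval $J\subset[0,\tau]$ satisfies

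$$\big|z(J)-\zeta_\omega|J|/\tau\big|\le CM\log N/\tau. \tag{6}$$

For $d=h,2h,4h,\dots,\tau$, let $\mathcal D_d$ be the partition of $[0,\tau]$ into intervals of length $d$. We claim that

$$\sum_{J\in\mathcal D_d}|z(J)|^2\le C\,\frac{d+M}\tau\log^2N. \tag{7}$$

The large sieve inequality (Montgomery & Vaughan, 1973) states that

$$\sum_{n=0}^{Q-1}\Big|\sum_xc_xe^{inx}\Big|^2\le(Q+2\pi/\eta)\sum_x|c_x|^2$$

when the points $x$ are $\eta$-separated modulo $2\pi$. Split (5) into blocks according to the integer $b=\lfloor\Delta d\rfloor$. Block $b$ has at most $1+8M/d$ terms, with coefficients at most $Cd/(\tau(1+|b|))$. Apply the inequality with $x=\Delta d$, $Q=\tau/d$ and $\eta=\min(1,d/(8M))$. The block then has $\ell^2(\mathcal D_d)$ norm at most $C\sqrt{(d+M)/\tau}\,/(1+|b|)$. Summing over the at most $18N$ nonempty blocks proves (7).

We now compare successive partitions, as in the construction of the Young (1936) integral. Fix $t$ and replace $z$ by $z1_{[0,t]}$. Only one interval of each partition is cut, so (6) shows that (7) remains true. Let $Y^{(d)}$ be the time-ordered product of the matrices $e^{X(z(J))}$, $J\in\mathcal D_d$.

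For $J\in\mathcal D_h$ we have $\int_J|z|\le2|z(J)|$. Both the true propagator over $J$ and $e^{X(z(J))}$ are within $\frac12(\int_J|z|)^2$ of $I+X(z(J))$. Also, $\|e^{X+X'}-e^Xe^{X'}\|\le\|X\|\|X'\|$ for skew-Hermitian $X,X'$. Therefore

$$\|Y_\omega(t)-Y^{(h)}\|\le4\sum_{J\in\mathcal D_h}|z(J)|^2,\qquad \|Y^{(2d)}-Y^{(d)}\|\le\sum_{J\in\mathcal D_d}|z(J)|^2.$$

Choose a partition length $d_0\in[M\log^{3/2}N,\,2M\log^{3/2}N)$. There are $O(\log N)$ lengths below $d_0$, so (7) gives

$$\|Y_\omega(t)-Y^{(d_0)}\|\le C\,\frac{d_0+M\log N}\tau\log^2N\le\frac C{\sqrt{\log N}}.$$

Applying (6) to each of the $\tau/d_0$ factors gives $\|Y^{(d_0)}-e^{X(\zeta_\omega t/\tau)}\|\le CM\log N/d_0\le C/\sqrt{\log N}$. □

The lemma also applies to a pulse starting at any sampling time $t_0$, since the extra phase $e^{i\omega t_0}$ can be absorbed in $\zeta_\omega$.

We now choose the control Hamiltonians. Let $r\ge3$, $L=\lceil A/4\rceil$ and $R=(r-2)L$, so that $rA/12\le R\le rA$. Divide the pairs $(e_{2j-1},e_{2j})$ as evenly as possible into $R$ groups labelled $(a,l)$, with $1\le a\le r-2$ and $0\le l<L$. Let $(a_j,l_j)$ be the label of pair $j$, and set

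$$\begin{aligned}H_a&=\sum_{j:\,a_j=a}(e_{2j-1}e_{2j}^*+e_{2j}e_{2j-1}^*)\qquad(a\le r-2),\\ H_{r-1}&=\sum_j2l_j\,e_{2j}e_{2j}^*,\qquad H_r=\sum_{i<N}(e_ie_{i+1}^*+e_{i+1}e_i^*).\end{aligned} \tag{8}$$

The last Hamiltonian is used only to prepare the state.

**Theorem 1:** Let $r\ge3$, $rA\le N/\log^6N$ and $k\le c\sqrt{rAN}/\log^3N$, and use the Hamiltonians (8). With probability at least $1-C\log^3N/\sqrt N$, every initial state of rank at most $k$ has an admissible sampled control such that

$$F(t)\ge\frac c{\log^3N}\sqrt{\frac{rA}N}\qquad\text{for all sufficiently large }t.$$

**Proof:**

*Step 1: selection of levels.* Put $M=\lfloor\sqrt{N/R}/\log^3N\rfloor\ge1$ and $w=16MR/N$. Then $AM\le N$ and $wM\le16/\log^6N\le1/8$. For $0\le i<M$, say that pair $j$ lies in cell $i$ of its group if

$$\lambda_{2j-1}\le w,\qquad \frac12+\frac{2i}{4M}\le\lambda_{2j}\le\frac12+\frac{2i+1}{4M}.$$

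This event has probability $4R/N$, and each group has at least $N/(4R)$ pairs. So each of the $RM$ cells is occupied with probability at least $1-1/e$. The occupation indicators have nonpositive covariances. By Chebyshev's inequality, the number $s$ of occupied cells satisfies

$$s\ge RM/2\ge c\sqrt{rAN}/\log^3N \tag{9}$$

with probability at least $1-C/(RM)$.

Select one pair from each occupied cell. Let $E$ be the span of their vectors $e_{2j-1}$, and let $E'$ be the span of all their $2s$ vectors.

*Step 2: holding $E$.* Set $u_{r-1}=1$ and $u_r=0$. The pairs then evolve separately, with frequencies $\omega_j=2l_j+\lambda_{2j}-\lambda_{2j-1}$. The selected pairs driven by one field $u_a$ have $1/(8M)$-separated frequencies in $[1/4,A]$, so Lemma 1 applies to each field. The resulting control is admissible, because $\|H_{r-1}\|\le A/2$ and the driving term has norm at most $\max_{a\le r-2}|u_a|\le A/2$.

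We use cycles of four pulses. Write $e$ for the first basis vector of a selected pair. Suppose that at the start of a cycle the solution issued from $e$ is a vector $\chi$ with $\|\chi-e\|\le\eta:=C_1/\sqrt{\log N}$. Then $\chi=e^{i\varphi}e^{X(\zeta)}e$ with $|\varphi|,|\zeta|\le2\eta$.

Put $\alpha=1/50$. Ideal pulses with parameters $-\zeta$, $\alpha$ and $\alpha e^{i\vartheta}$, in this order, send $\chi$ to a vector whose first entry is

$$e^{i\varphi}(\cos^2\alpha-e^{-i\vartheta}\sin^2\alpha).$$

As $\vartheta$ varies, the argument of the bracket covers a fixed neighbourhood of zero. For large $N$ we can therefore make this entry real and positive, and it is then at least $\cos2\alpha$. A fourth ideal pulse, with parameter of modulus at most $2\alpha$, returns the vector exactly to $e$. The ideal path stays within $4\alpha+3\eta$ of $e$.

Lemma 1 realizes these pulses for all selected pairs at once, with error $C/\sqrt{\log N}$. Leaving the interaction picture adds at most $4w\tau\le C/\log^2N$ to the distance from $e$. These two errors do not depend on $C_1$. For a suitable absolute $C_1$, the cycle therefore ends within $\eta$ of $e$, and it can be repeated forever. Distinct pairs are orthogonal, so the propagator satisfies

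$$(U(t)-I)\psi\in E',\qquad \|(U(t)-I)\psi\|\le\|\psi\|/10\qquad(\psi\in E,\ t\ge0). \tag{10}$$

*Step 3: overlap with the target.* Condition on $\lambda$. The range of $\Pi$ is distributed as the column space of an $N\times k$ standard complex Gaussian matrix $G$.

If $k\le cn$, all singular values of an $n\times k$ Gaussian matrix lie in $[0.9\sqrt n,1.1\sqrt n]$ with probability at least $1-2e^{-cn}$. This follows from the chi-square tail bound and a $1/4$-net of the unit sphere with $9^{2k}$ points. Apply it to $G$ and to its row submatrices $G_E$ and $G_{E'}$.

Let $E_0\subset E$ be the $k$-dimensional column space of $G_E$. For a unit vector $\psi\in E_0$, (10) gives

$$\|G^*U(t)\psi\|\ge0.9\sqrt s-0.11\sqrt{2s}\ge0.7\sqrt s.$$

Since $\Pi\succeq GG^*/(1.21N)$, every state supported in $E_0$ has $F(t)\ge0.4\,s/N$ for all $t\ge0$.

*Step 4: preparation.* We use the usual root-space argument (Altafini, 2002). The closure of the semigroup generated by $e^{-ih(H_0+uH_r)}$, $|u|\le1/2$, is a closed subgroup of $U(N)$. Almost surely it contains all diagonal unitaries, because $2\pi,h\lambda_1,\dots,h\lambda_N$ are rationally independent.

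Differentiation at $u=0$ shows that its Lie algebra contains $-i\int_0^he^{itH_0}H_re^{-itH_0}dt$. All $(i,i+1)$ entries of this matrix are nonzero. A Lie subalgebra of $\mathfrak u(N)$ that contains the diagonal matrices contains every root plane in which one of its elements has a nonzero component. So the subgroup is $U(N)$.

An admissible sampled control therefore brings any state of rank at most $k$ within $1/(20N)$, in trace norm, of a state supported in $E_0$. Then apply Step 2. Unitary evolution preserves the error, so $F(t)\ge s/(3N)$ from that time on. With (9), this proves the theorem. □

## 4. Analysis of the attainable fidelity

We now show that no design does substantially better. Let $U(t)$ be the propagator of $H_0+V(t)$ on $[0,T]$, and put $U(t,t')=U(t)U(t')^*$. Let $K_j$ be the integral operator on $L^2[0,T]$ with kernel $\langle e_j,U(t,t')e_j\rangle$, and let $K=\sum_jK_j$. Then

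$$\langle f,K_jf\rangle=\Big\|\int_0^Tf(t)U(t)^*e_j\,dt\Big\|^2,\qquad 0\preceq K_j\preceq T. \tag{11}$$

For constant $V$, $\|K\|/T$ is comparable to the largest number of eigenvalues in an interval of length $1/T$. Such counts are controlled by the estimates of Wegner (1981), Minami (1996), and Combes, Germinet and Klein (2009). Their higher-order bounds use the fact that $\lambda_j$ enters as a rank-one perturbation. Under time-dependent driving it enters as a perturbation of infinite rank on $L^2([0,T];\mathbb C^N)$.

The one-level estimate survives this change. It is a version of spectral averaging (Combes & Hislop, 1994).

**Lemma 2:** For a fixed bounded measurable Hermitian $V(\cdot)$ and fixed real $\lambda_i$, $i\ne j$, one has $\int_{\mathbb R}K_j\,d\lambda_j\preceq2\pi I$.

**Proof:** Let $\lambda_j=z$ be complex. Solve $\dot\psi=-i(H_0+V)\psi+fe_j$ with $\psi(0)=0$, and put $\Phi(z)=\langle f,\psi_j\rangle_{L^2}$. This function is entire. It is bounded for $\mathrm{Im}\,z\le0$, where the evolution is contractive. For $\mathrm{Im}\,z=-y\le0$, differentiating $\|\psi\|^2$ gives

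$$2\,\mathrm{Re}\,\Phi(z)=\|\psi(T)\|^2+2y\|\psi_j\|_{L^2}^2.$$

So $2\,\mathrm{Re}\,\Phi=\langle f,K_jf\rangle$ on the real axis. For $y>0$, the same identity and Cauchy–Schwarz give $\|\psi_j\|\le\|f\|/y$, hence $\mathrm{Re}\,\Phi(-iy)\le\|f\|^2/y$. The Poisson formula yields

$$\int\frac{y^2}{\lambda_j^2+y^2}\langle f,K_jf\rangle\,d\lambda_j\le2\pi\|f\|^2.$$

Let $y\to\infty$. □

Because the control may depend on $\lambda$, we need a tail bound strong enough for a union over many controls. We obtain it by following Fourier supports in $\lambda$ through a high moment. This idea comes from the analysis of quantum algorithms with random oracles and advice (Zhandry, 2019; Chung *et al*., 2020). Here it is combined with a weighted form of spectral averaging, which makes the bound linear in $mT$.

**Lemma 3:** Let $V(\cdot)$ be any deterministic bounded measurable Hermitian function. Let $T\ge1$ and $\ell=1+2\log T$, and let $P$ be a deterministic orthogonal projection of finite rank $D$ on $L^2[0,T]$. For every integer $m\ge1$,

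$$\mathbb E\|PKP\|^{2m}\le D\big(\ell^2(5N+mT)\big)^{2m}. \tag{12}$$

**Proof:** Regard $K_j(\lambda)$ as a multiplication operator on $\mathcal H=L^2(\mathbb R^N;L^2[0,T])$. Use the unitary Fourier transform in $\lambda$, with dual variable $\xi$, and put

$$\nu_j=\min(1+|\xi_j|,T),\qquad \nu=\sum_j\nu_j.$$

Let $\mathcal H_b$ be the subspace of functions whose transform is supported in $\{\nu\le b\}$.

First fix all variables except $\lambda_j$, and transform in that variable only. Split $\Psi=\Psi'+\Psi''$ according to whether $|\xi_j|\le T-1$ or not. Fourier inversion, Minkowski's inequality and Lemma 2 give

$$\|K_j^{1/2}\Psi'\|\le\int\|\hat\Psi'(\xi_j)\|\,d\xi_j\le\sqrt{2\log T}\,\|\nu_j^{1/2}\hat\Psi'\|.$$

By (11), $\|K_j^{1/2}\Psi''\|\le\sqrt T\|\Psi''\|=\|\nu_j^{1/2}\hat\Psi''\|$. Add these bounds and use Cauchy–Schwarz. Then integrate over the other variables and sum over $j$. The result is

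$$\langle\Psi,K\Psi\rangle\le\ell\int\nu(\xi)\|\hat\Psi(\xi)\|^2d\xi. \tag{13}$$

Next expand $U(t,t')$ in its Dyson series in $V$. Each matrix entry is an absolutely convergent superposition of functions $e^{-i\lambda\cdot\sigma}$ with $\|\sigma\|_1=|t-t'|\le T$; here $|\sigma_j|$ is the time spent at level $j$. Since $\nu$ is 1-Lipschitz for the $\ell^1$ norm, $K$ maps $\mathcal H_b$ into $\mathcal H_{b+T}$.

Both facts pass to $\tilde K=PKP$, because $P$ commutes with the Fourier transform. By (13), the compression of the positive operator $\tilde K$ to $\mathcal H_{b+T}$ has norm at most $\ell(b+T)$. Iteration gives

$$\|\tilde K^m\Psi\|\le\big(\ell(b+mT)\big)^m\|\Psi\|\qquad(\Psi\in\mathcal H_b). \tag{14}$$

Now take $\Psi=1_{[0,1]^N}f$ with $\|f\|=1$, so that $\|\tilde K^m\Psi\|^2=\mathbb E\|\tilde K^mf\|^2$. Under the probability measure $\|\hat\Psi\|^2d\xi$, the $\xi_j$ are independent with density $2\sin^2(\xi_j/2)/(\pi\xi_j^2)$. The event $|\xi_j|>x$ has measure at most $4/(\pi x)$, so $\nu_j$ has mean at most $2+\frac4\pi\log T\le2\ell$. Since $e^x\le1+2x$ on $[0,1]$, the mean of $e^{\nu/T}$ is at most $e^{4\ell N/T}$.

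Choose $b=4\ell N+2mT\log T$. By Markov's inequality, the component of $\Psi$ orthogonal to $\mathcal H_b$ has norm at most $T^{-m}$. Apply $\|\tilde K\|\le NT$ to that component and (14) to the other. This gives

$$\big(\mathbb E\|\tilde K^mf\|^2\big)^{1/2}\le\big(\ell^2(4N+mT)\big)^m+N^m\le\big(\ell^2(5N+mT)\big)^m.$$

Squaring and summing over an orthonormal basis of the range of $P$ proves (12). □

**Theorem 2:** Let $0<\delta<1$, $rA\le N$ and $1\le k\le N$, and let $H_1,\dots,H_r$ be any deterministic Hermitian matrices. With probability at least $1-C/N$, all initial states and all admissible controls satisfy

$$\bar F\le(1+\delta)\frac kN+C\varepsilon,$$

where $C$ depends only on $\delta$, and $\varepsilon$ may be taken as follows:

i) $\varepsilon=(r/N)\log^5N$, if $V(t)$ or $\rho(t)$ converges;

ii) $\varepsilon=\sqrt{rA/N}\,\log^5N$, if the control is sampled;

iii) $\varepsilon=(rA^2/N)^{2/7}\log^5N$, for every admissible control;

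iv) $\varepsilon=r^CN^\delta\sqrt{A/N}$, for every admissible control.

**Proof:** For a control $V$ on $[0,T]$ and a matrix $Y$ with $\|Y\|\le1$, define

$$\phi(V,Y)=\max_{\|\psi\|=1}\Big(\frac1T\int_0^T\|\Pi YU_V(t)\psi\|^2dt\Big)^{1/2}.$$

The factor $Y$ is needed only for iv). We first treat finitely many controls.

**Proposition 1:** Let $1\le T\le N$, $S\ge\log N$ and $\beta=1/T+S/N$. Take at most $e^S$ deterministic admissible controls $V$, and at most $e^S$ contractions $Y$ that are measurable functions of $\lambda$. With probability at least $1-C/N$, all of them satisfy

$$\phi(V,Y)\le\sqrt{k/N}+C\sqrt\beta\,\log^2N. \tag{15}$$

**Proof:** We use three published inequalities.

(a) Let $B_j$ be $D\times N$ matrices and $g_j$ independent standard complex Gaussians. If $\sigma^2$ bounds both $\|\sum B_jB_j^*\|$ and $\|\sum B_j^*B_j\|$, then $\mathbb P(\|\sum g_jB_j\|\ge x)\le(D+N)e^{-x^2/2\sigma^2}$ (Tropp, 2012, applied to real and imaginary parts).

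(b) Sample $k$ of $N$ positive semidefinite $N\times N$ matrices uniformly without replacement. Suppose each has norm at most $B$, and let $\mu$ be the norm of the expected sum. The sum has norm at least $(1+y)\mu$ with probability at most $N\big(e^y/(1+y)^{1+y}\big)^{\mu/B}$ (Tropp, 2011, Theorem 2.2). Since $e^y/(1+y)^{1+y}\le e^{-y^2/(2+y)}$, its norm exceeds $(\sqrt\mu+x)^2$ with probability at most $Ne^{-x^2/B}$.

(c) A function on $U(N)$ that is 1-Lipschitz for the Hilbert–Schmidt norm exceeds its median by $x$ with Haar probability at most $Ce^{-cNx^2}$ (see Meckes & Meckes, 2013).

Let $P$ average over $N^3$ equal subintervals of $[0,T]$. Apply Lemma 3 with $m=\lceil3S\rceil$ and use Markov's inequality. Outside an event of probability $e^SN^3e^{-2m}\le N^{-2}$, all the given controls satisfy

$$\|PKP\|\le e\ell^2(5N+mT)\le CNT\beta\log^2N.$$

Fix such a $\lambda$ and one pair $(V,Y)$. For $g\in\mathbb C^N$ define $B_g:\mathbb C^N\to L^2[0,T]$ by $(B_g\psi)(t)=\langle g,YU(t)\psi\rangle$. By (11),

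$$\sum_j\|B_{e_j}^*f\|^2=\Big\|\Big(\int fU^*\Big)Y^*\Big\|_{HS}^2\le\langle f,Kf\rangle,\qquad \sum_jB_{e_j}^*B_{e_j}\preceq T.$$

So for Gaussian $g$, (a) applies to $PB_g$ with $\sigma^2=CNT\beta\log^2N$. Since $U$ is $2A$-Lipschitz and $A,T\le N$, we also have $\|B_g-PB_g\|\le2\sqrt T\|g\|/N$. Finally, $\|g\|^2\ge N/2$ except with probability $e^{-cN}$. For a uniform unit vector $v$, the matrix $\Gamma(v)=B_v^*B_v/T$ therefore satisfies

$$\|\Gamma(v)\|\le B:=C\beta\log^3N$$

except with probability $N^{-2}$.

With probability at least $1-1/N$, this bound holds for all columns $v_1,\dots,v_N$ of $W$. Moreover,

$$\sum_{i=1}^N\Gamma(v_i)\preceq I,\qquad \phi(V,Y)^2=\Big\|\sum_{i\le k}\Gamma(v_i)\Big\|.$$

The columns are exchangeable, so we may replace the first $k$ by a random sample of $k$. Then (b), with $\mu\le k/N$, shows that the median of $\phi$ is at most $\sqrt{k/N}+\sqrt{2B\log N}$.

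The function $\phi$ is 1-Lipschitz in $W$. Apply (c) with $x=C\sqrt{S/N}$, and take a union over the at most $e^{2S}$ pairs. Proposition 1 follows. □

We return to the theorem. Cut the time axis into windows of integer length $T$. On each window the average of $F$ is at most $\phi(V,I)^2$, where $V$ is the control on that window. We bound this uniformly, and then use

$$(x+y)^2\le(1+\delta/3)x^2+(1+3/\delta)y^2.$$

Thus (15) leads to $\varepsilon=\beta\log^4N$. A uniform error $CT^{-1/2}$ in the propagator is harmless, since $T^{-1/2}\le\sqrt\beta$.

The admissible values of $V$ form a ball in a normed space of dimension at most $r$. This ball has a $T^{-3/2}$-net $\mathcal N$ with $\log|\mathcal N|\le r\log(3AT^{3/2})\le Cr\log N$. Rounding the values of a control to $\mathcal N$ changes its propagator by at most $T^{-1/2}$.

*Case i).* Take $T=N$ and the constant controls with values in $\mathcal N$. Then $S=Cr\log N$, and the bound follows for all constant controls. It follows for convergent controls by comparison with their limit on late windows.

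Suppose instead that $\rho(t)\to\rho_\infty$. Integrate (1) over $[n,n+1]$, and pass to a subsequence along which $\int_n^{n+1}V\to\bar V$. This gives

$$[H_0+\bar V,\rho_\infty]=0. \tag{16}$$

So $\rho_\infty$ is a constant trajectory of an admissible constant control, and the bound applies to it.

*Case ii).* Take $T=\lceil\sqrt{N/(rA)}\rceil$ and all sampled controls with values in $\mathcal N$. Then $S=CrAT\log N$ and $\beta\le C\sqrt{rA/N}\log N$.

*Case iii).* We may assume $rA^2\le N$. Take $T=\lceil(N/(rA^2))^{2/7}\rceil$, and use steps of length $h=1/(A^2\lceil T^{3/2}\rceil)$. Replace $V$ by its average on each step. The first-order Dyson terms agree, so the error per complete step is at most $4A^2h^2$. At any time the total error is at most $4A^2hT+2Ah\le6T^{-1/2}$. Rounding to $\mathcal N$ gives $S=CrA^2T^{5/2}\log N$ and $\beta\le C(rA^2/N)^{2/7}\log N$.

*Case iv).* Here we match propagators only at the ends of short steps, and absorb the motion inside a step into the factors $Y$.

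Choose an Auerbach basis of the span of the control Hamiltonians. We may then assume $\|H_a\|\le1$ and $|u_a|\le A$. These bounds also hold for $a=0$, with $u_0=1$. For a word $\alpha$ in $\{0,\dots,r\}$, let $H_\alpha$ be the corresponding product of Hamiltonians. Set

$$T=\lceil\sqrt{N/A}\rceil,\qquad h^{-1}=(r+1)A\lceil N^{\delta/2}\rceil,\qquad \theta=(r+1)Ah,\qquad n=\lceil8/\delta\rceil.$$

There are $T/h\le8N^2$ steps, and $\theta^n\le N^{-4}$. The number $d$ of words of length at most $n$ is at most $2(r+1)^n$.

On a step $[t_i,t_{i+1}]$, the Dyson series reads

$$U_V(t,t_i)=\sum_\alpha c_\alpha(t)H_\alpha,\qquad |c_\alpha(t)|\le\frac{(Ah)^{|\alpha|}}{|\alpha|!}. \tag{17}$$

The coefficients depend on the function $V$ but not on $\lambda$. The words longer than $n$ contribute at most $CN^{-4}$.

Classify controls by the numbers $c_\alpha(t_{i+1})$, for all steps and all $|\alpha|\le n$, rounded to accuracy $N^{-4}/d$. There are at most $e^S$ classes, with $S=Cd(T/h)\log N$. Choose one representative of each. If $V'$ represents $V$, then $\|U_V(t_i)-U_{V'}(t_i)\|\le CN^{-2}$ for all $i$ and all $\lambda\in[0,1]^N$. Hence, for $t\in[t_i,t_{i+1}]$,

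$$\|U_V(t)-Q(t)U_{V'}(t)\|\le CN^{-2},\qquad Q(t)=U_V(t,t_i)U_{V'}(t,t_i)^*.$$

Multiplying the two series (17) gives $Q(t)=\sum_\alpha b_\alpha(t)H_\alpha$ with $|b_\alpha(t)|\le(2Ah)^{|\alpha|}/|\alpha|!$. These bounds sum to $e^{2\theta}$, and the words longer than $n$ again contribute at most $CN^{-4}$. By Minkowski's inequality,

$$\phi(V,I)\le e^{2\theta}\max_{|\alpha|\le n}\phi(V',H_\alpha)+CN^{-2}.$$

Apply Proposition 1 to the representatives and the contractions $H_\alpha$. For large $N$ we have $e^{4\theta}\le1+\delta/3$ and $\beta\log^4N\le Cr^{n+1}N^\delta\sqrt{A/N}$. Since $(1+\delta/3)^2\le1+\delta$, this proves iv) and Theorem 2. □

For pure targets, and in the range of Theorem 1, the two theorems agree. The optimum for sampled controls is $\sqrt{rA/N}$ up to powers of $\log N$. If also $r=N^{o(1)}$, the optimum for all admissible controls is $N^{o(1)}\sqrt{A/N}$.

For mixed targets, take $k$ to be the number of eigenvalues with $p_i\ge1/N$. Then $p_1+\dots+p_k-k/N=\frac12\|\rho_f-I/N\|_1$. By (3), with probability at least $1-C/N$, every admissible trajectory satisfies

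$$\liminf_{t\to\infty}\frac1t\int_0^t\tfrac12\|\rho(t')-\rho_f\|_1\,dt'\ \ge\ \tfrac12\|I/N-\rho_f\|_1-\delta-C\varepsilon, \tag{18}$$

with $\varepsilon$ as in iii). This $\varepsilon$ tends to zero if $rA^2\le N/\log^{18}N$. In that range, the controlled state is on average asymptotically no closer to the target than the maximally mixed state is.

## 5. Examples

*The three-level system of Cong, Meng and Liu.* Here $H_0=\mathrm{diag}(0.3,0.6,0.9)$, and $H_1$ couples level 1 to levels 2 and 3 with unit strength. The target is $\psi_f=(1,\sqrt2,0)^T/\sqrt3$. The derivation of (16) is deterministic. It shows that convergence under a bounded control would make $\psi_f$ an eigenvector of $H_0+uH_1$ for some $u$. The third component forces $u=0$, and $\psi_f$ is not an eigenvector of $H_0$. So no bounded control converges to this target. The transition probability of $99.65\%$ reported at $t=30$ describes a transfer at one instant.

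*A convergent design.* Let $r\ge2$ and $H_a=e_ae_a^*$ for $a<r$, with $H_r$ as in (8). The constant control $u_a=-\lambda_a$, $u_r=0$ fixes every vector in the span of $e_1,\dots,e_{r-1}$. For a pure target $\psi_f$, prepare its normalized projection on this span as in Step 4 of Theorem 1, and then apply that control. The fidelity stays arbitrarily close to $\sum_{a<r}|\langle e_a,\psi_f\rangle|^2$, whose mean is $(r-1)/N$. So the order $r/N$ in Theorem 2 i) is optimal up to logarithms.

*The role of independence.* If $H_1=H_0$ were allowed, then $u_1=-1$ would hold every state. Some condition separating the control Hamiltonians from the energies is therefore necessary. A deterministic part of the internal Hamiltonian is covered by Theorem 2: count it as one more control Hamiltonian and enlarge $A$ accordingly, keeping $rA\le N$.

## 6. Conclusion

With random energy levels and a few bounded controls, no method extends implicit Lyapunov control to typical targets, even approximately. For pure targets, convergent designs reach fidelity $r/N$ at best, up to logarithms. Persistent driving with suitable control Hamiltonians raises this to $\sqrt{rA/N}$. In the range of Theorem 1, this is optimal up to logarithms for sampled controls, and up to $N^{o(1)}$ for all admissible controls when $r=N^{o(1)}$. When $r$ is a power of $N$ and the controls may oscillate arbitrarily fast, our bounds do not meet, and the exact exponent remains open.
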